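# Federated Progressive Sparsification: The Exact Price of Purging

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSparsify trains a federated model while permanently removing its smallest weights. Its known convergence bound is the FedAvg bound plus a term that depends on the weights removed during the run. We eliminate this term and determine the worst-case convergence rate on smooth Lipschitz objectives, up to constants, for every number of rounds $T$, number of purges $K$, and admissible constant learning rate. For fixed $K$ the optimally tuned rate is $\Theta(T^{-1/2^K})$, so each additional purge halves the exponent. A dimension-free guarantee of convergence exists if and only if $K\le(1+o(1))\log_2\log_2T$. We then give two remedies. Raising the learning rate after each purge achieves $T^{-2/(K+3)}$, which is optimal among predetermined learning-rate sequences. Occasionally rewinding the surviving weights achieves $O(\min\{\sqrt{K/T},T^{-1/3}\})$ for every pruning schedule, without a Lipschitz loss or bounded weights.

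## 1 Introduction

In federated learning [1], clients train a shared model on data that they do not disclose. Pruning the model during training shrinks both the messages and the final network. FedSparsify, introduced by Stripelis, Gupta, Ver Steeg and Ambite [2], does this by alternating local training, averaging, and the permanent removal, or *purging*, of small weights.

Theorem 1 of [2] bounds the average squared gradient on the surviving weights. The bound consists of the usual FedAvg terms, from which the authors obtain a $T^{-1/2}$ rate, and the total norm of the purged vectors. The last quantity is known only after the run, so the theorem leaves open whether the method converges, and how fast.

We settle both questions. The rate is governed by a feedback loop. Training enlarges the weights, purging large weights can raise the loss, and the higher loss lets the next stage enlarge the weights further. We bound this loop and construct objectives that attain the bound. In particular, one purge halfway through training already lowers the worst-case rate from $T^{-1/2}$ to $T^{-1/4}$.

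We also show how to weaken the loop by changing the learning rate, and how to break it by rewinding. To our knowledge, these are the first matching nonconvex rates for progressive magnitude pruning. We also know of no earlier dimension-free, vanishing bound for nonconvex magnitude pruning in every round that does not assume bounded weights.

## 2 Background and Related Work

A server and $N$ clients minimize $f=\frac1N\sum_k f_k$ over $\mathbb R^d$. As in the analysis of [2], clients have equal weights and all participate in each round. Without pruning, FedAvg with $S$ local steps has leading rate $(NST)^{-1/2}$ [15].

**Model Pruning for Centralized Training.** Magnitude pruning with retraining was developed in [3], and the polynomial schedule used below comes from [4]. Rewinding to the initial weights is due to Frankle and Carbin [5]. Increasing the learning rate as a network is pruned was proposed in [6]. Our contribution to these two techniques is the choice of their timing and size, together with the guarantees. Lin et al. [7] analyze pruning with feedback and obtain a residual proportional to the squared norm of the pruned weights. Other guarantees require gradient alignment [8] or the existence of sparse minimizers [9].

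**Model Pruning for Federated Training.** The closest results are those of [2] and PruneFL [10]. Both charge each purge through the Lipschitz constant and leave the total charge in the bound. Analyses with client-specific masks also retain pruning residuals [11, 12], and [13] observes that bounds involving uncontrolled weight norms may be vacuous. Federated hard thresholding [14] allows weights to return and assumes restricted strong convexity.

**Techniques.** Lemma 1 is a standard local SGD estimate in the style of [15]. Using noise to sustain a constant gradient is an idea of Drori and Shamir [16]. We implement it with a Bernoulli oracle of the kind used in [17]. Analyzing SGD in blocks of about $1/(L\eta)$ steps, as we do in Appendix D, appears in [18].

## 3 FedSparsify: Purge-Merge-Tune in Stages

Round $t$ starts from a model $w^t$ supported on a binary mask $m^t$, with $m^1$ all ones. Each client takes $S$ steps $w\leftarrow w-\eta\,m^t\odot g_k(w)$, where $g_k$ is its stochastic gradient. The server averages the results into $z^t$ and sets $w^{t+1}=m^{t+1}\odot z^t$, where $m^{t+1}\le m^t$. We write $h=\eta S$, and $p^t=z^t-w^{t+1}$ for the purged vector.

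**Pruning Schedule.** Purges follow rounds $t_1<\dots<t_K=T$ and divide training into $K$ *stages*. Thus $K=1$ is FedAvg followed by one-shot pruning. Purge $j$ has a predetermined target sparsity $s_j$, and $s=s_K\in(0,1)$. The *polynomial schedule* of [2], started from a dense model, is

$$T=KF,\qquad t_j=jF,\qquad s_j=s\big(1-(1-j/K)^n\big),\qquad n\ge1. \tag{1}$$

Whenever we use (1), we take $d\ge 2K^n/s$, so that rounding changes the size of each purge by at most a constant factor.

**FedSparsify-Global.** The server keeps the $d-\lfloor ds_j\rfloor$ largest active weights in magnitude. In a tie, the lower index is purged first. If $\delta_j$ is the fraction of active weights removed by purge $j$, then

$$\|p^{t_j}\|^2\le\delta_j\|z^{t_j}\|^2. \tag{2}$$

**FedSparsify-Local.** At each purge, every client applies the same selection to its own model. A weight survives if at least half of the clients keep it.

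**Rewinding.** Theorem 4(b) concerns the following modification of FedSparsify-Global. At each purge, let $l$ be the number of rounds since the last rewind, or since the start. Let $\lambda$ be the sum of the $\delta_j$ in those rounds, including the current one. If $\lambda(1+Lhl)>c_*$, set $w^{t+1}=m^{t+1}\odot w^1$. Here $L$ is the smoothness constant and $c_*$ is a small absolute constant.

## 4 FedSparsify Convergence Analysis

The assumptions are stated in Appendix A. They involve smoothness $L$, a Lipschitz constant $G$ (called $L_p$ in [2]), noise $\sigma$, heterogeneity $\epsilon$, an initial gap $\Delta$, and an initial norm $R$. Put

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|m^t\odot\nabla f(w^t)\|^2,\qquad \nu=\frac{L\eta\sigma^2}{N}+L^2\eta^2S\sigma^2+L^2h^2\epsilon^2 .$$

In this notation, the bound of [2] has the form

$$\mathcal E_T=O\Big(\frac{\Delta}{hT}+L\eta\sigma^2+L^2h^2\epsilon^2+\frac{G}{hT}\sum_t\mathbb E\|p^t\|\Big). \tag{3}$$

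Our bounds are functions of

$$\alpha=\frac1{G^2}\Big(\frac{\Delta}{hT}+\nu+\frac{\sigma^2}{NST}+\frac{R^2}{(hT)^2}\Big),\qquad \underline\alpha=\frac1{G^2}\Big(\frac{\Delta}{hT}+\frac{L\eta\sigma^2}{N}\Big).$$

The first is the normalized FedAvg bound with two lower-order terms added, and the second is its leading part. For $0<\beta\le1/2$ define

$$u=\max\big\{1,\;K-\lfloor\log_2\log_2(1/\beta)\rfloor\big\},\qquad \Psi_K(\beta)=\beta^{2^{1-K}}\cdot\frac uK\cdot\min\Big\{1,\frac{u^{n+1}}{K^n}\Big\}. \tag{4}$$

For $\beta>1/2$ put $\Psi_K(\beta)=\Psi_K(1/2)$, which lies in $[1/2,1]$. The function $\Psi_K$ is nondecreasing.

**Theorem 1 (upper bound).** *Suppose Assumptions A.1–A.5 hold and $\eta\le1/(5LS)$.*

*(a) For any $K$ purge times and any rule for choosing the purged weights, including both variants of FedSparsify,*
$$\mathcal E_T\le256\,G^2\alpha^{2^{1-K}}.$$

*(b) For FedSparsify-Global with schedule (1),*
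$$\mathcal E_T\le C\,G^2\,\Psi_K(\alpha),$$
*where $C$ depends only on $n$ and $s$.*

Neither bound involves the trajectory or the dimension. The range of learning rates contains the range $\eta<1/(4\sqrt2LS)$ of [2].

**Theorem 2 (lower bound).** *Take any $L,G,\Delta>0$, $\sigma\ge0$, integers $N,S,K,F\ge1$, and $\eta\le1/(5LS)$. In every dimension $d\ge2K^n/s$ there is an instance satisfying A.1–A.5, with identical clients and $w^1=0$, on which both variants with schedule (1) have*
$$\mathcal E_T\ge c\,\min\{G^2,L\Delta\}\,\Psi_K(\underline\alpha).$$
*Here $c>0$ depends only on $n$ and $s$.*

**Corollary 1.** *Fix $n,s,N,S$ and the constants in the assumptions, with $\sigma>0$, and use schedule (1). Uniformly in $T$, $K$ and $\eta\le1/(5LS)$, the worst-case value of $\mathcal E_T$ for FedSparsify-Global is*
$$\Theta\Big(\Psi_K\Big(\eta+\frac1{\eta T}\Big)\Big).$$
*With the best such $\eta$ it is $\Theta(\Psi_K(T^{-1/2}))$, which equals*
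$$\Theta\big(K^{-n-1}\,T^{-1/2^K}\big)\qquad\text{when }K\le\log_2\log_2T.$$
*For either variant, the optimally tuned worst-case value tends to zero as $T\to\infty$ if and only if $\limsup K/\log_2\log_2T\le1$.*

Failure to converge requires the dimension to grow with $T$. The mask of FedSparsify-Global changes fewer than $d$ times, so Theorem 1(a) gives convergence in each fixed dimension under every schedule.

A varying learning rate improves the exponent substantially, but cannot restore $T^{-1/2}$ once $K\ge2$.

**Theorem 3 (optimal learning rates).** *Fix $K$ and the parameters of Corollary 1, use schedule (1), and let $x=T^{-1/(K+3)}$. With learning rate $x^{K+2-j}/(5LS)$ in stage $j$, both variants satisfy*
$$\mathcal E_T=O(T^{-2/(K+3)}).$$
*Conversely, for large $T$ and every deterministic sequence $\eta_1,\dots,\eta_T\in(0,1/(5LS)]$ of per-round learning rates, some instance has $\mathcal E_T=\Omega(T^{-2/(K+3)})$ for both variants.*

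The last result covers pruning in every round, which is the setting of the experiments in [2].

**Theorem 4 (arbitrary schedules).** *There are absolute constants $c,c_*,C>0$ with the following property. Suppose A.1–A.4 hold, so that $f$ need not be Lipschitz. Run FedSparsify-Global with any schedule and $\eta\le c/(LS)$, and let $\Lambda=\ln\frac1{1-s}$.*

*(a) If $\mathbb E\|z^t\|^2\le B^2$ for all $t$, then*
$$\mathcal E_T\le C\Big(\frac{\Delta+LB^2\Lambda}{hT}+\nu\Big).$$

*(b) With rewinding, and with no assumption on the iterates,*
$$\mathcal E_T\le C\Big(\min\big\{K,\;1+\Lambda+\sqrt{\Lambda LhT}\big\}\frac{\Delta+LR^2}{hT}+\nu\Big).$$

Bounded weights are also discussed in [2], using an estimate of $\|p^t\|/\|z^t\|$ that is linear in the sparsity increment. The correct dependence is the square root given by (2), which is attained when all active magnitudes are equal. For schedule (1) with $K=T$, the last term of (3) is then bounded by $O(GB/(h\sqrt T))$, which yields the rate $T^{-1/4}$. Part (a) improves this to $(NST)^{-1/2}$ for large $T$.

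The proofs are in Appendices A–D.

## 5 Evaluation

Our evaluation is analytical. The table lists the rates after tuning the learning rate.

| Setting | Rate of $\mathcal E_T$ | Source |
|---|---|---|
| Schedule (1), fixed $K$, constant $\eta$ | $\Theta(T^{-1/2^K})$ | Thms. 1, 2 |
| Schedule (1), $K\ge(1+\Omega(1))\log_2\log_2T$, constant $\eta$ | $\Theta(1)$ | Cor. 1 |
| Schedule (1), fixed $K$, best sequence $\eta_t$ | $\Theta(T^{-2/(K+3)})$ | Thm. 3 |
| Any schedule, bounded weights | $O(T^{-1/2})$ | Thm. 4(a) |
| Any schedule, rewinding | $O(\min\{\sqrt{K/T},T^{-1/3}\})$ | Thm. 4(b) |

For $K=2,3,4$, a constant learning rate gives exponents $1/4,1/8,1/16$. The increasing rates of Theorem 3 give $2/5,1/3,2/7$.

The lower bounds use objectives on which the weights grow with $T$, so they do not conflict with the good empirical behavior reported in [2]. They match the upper bounds in $T$, $K$ and $\eta$. We do not claim that the lower-order terms of $\alpha$, or the exponent $1/3$ for rewinding, are optimal.

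## 6 Conclusion

The purge term in the FedSparsify bound determines the worst-case rate. With a constant learning rate, each additional purge halves the exponent, and dimension-free convergence ends at about $\log_2\log_2T$ purges. Increasing learning rates reduce this loss, and rewinding restores convergence for every schedule. It remains open whether magnitude pruning in every round can be modified to attain $T^{-1/2}$ without bounded weights.

## Appendix A: Proof of Theorem 1

**Assumption A.1.** Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption A.2.** Conditionally on the past, the stochastic gradients at each local step are unbiased, have variance at most $\sigma^2$, and are independent across clients.

**Assumption A.3.** $\|\nabla f_k(w)-\nabla f(w)\|\le\epsilon$ for all $k$ and $w$.

**Assumption A.4.** $f(w^1)-\inf f\le\Delta$ and $\|w^1\|\le R$.

**Assumption A.5.** $f$ is $G$-Lipschitz.

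Assumptions A.1–A.3 and A.5 are those of [2], with the independence conditions stated conditionally on the past. In A.4 we measure the gap from $\inf f$, as is usual for FedAvg, whereas [2] uses the best sparse model. For a nonnegative loss, $\Delta=f(w^1)$ bounds both gaps.

Write $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$. A subscript $t$ on $\mathbb E$ or $\operatorname{rms}$ means conditioning on the start of round $t$. Let $a_t=m^t\odot\nabla f(w^t)$ and $A_t=\operatorname{rms}(a_t)$.

**Lemma 1.** *Under A.1–A.3 and $Lh\le1/5$, we have $z^t-w^t=-h(a_t+b_t)-\xi_t$, where $b_t$ and $\xi_t$ are supported on $m^t$ and*
$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\|\xi_t\|^2\le h\eta\sigma^2/N,\qquad \operatorname{rms}_t(b_t)\le\tfrac14\|a_t\|+2\sqrt\nu .$$
*Moreover, $\mathbb E_tf(z^t)\le f(w^t)-\frac h4\|a_t\|^2+14h\nu$.*

*Proof.* Let $w_k^{t,i}$ be the local iterates, and set
$$b_t=\frac1{NS}\sum_k\sum_{i<S}m^t\odot\big(\nabla f_k(w_k^{t,i})-\nabla f_k(w^t)\big).$$
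Then $\xi_t$ is $\eta/N$ times the sum of the $NS$ masked gradient errors. These errors are centered and uncorrelated, which proves the claims about $\xi_t$.

Let $D=\max_{k,i}\operatorname{rms}_t(w_k^{t,i}-w^t)$. The triangle inequality gives
$$D\le h(\|a_t\|+\epsilon+LD)+\eta\sqrt S\sigma.$$
Hence $\operatorname{rms}_t(b_t)\le LD\le\frac54L(h\|a_t\|+h\epsilon+\eta\sqrt S\sigma)\le\frac14\|a_t\|+2\sqrt\nu$.

With $A=\|a_t\|$, smoothness now gives
$$\mathbb E_tf(z^t)-f(w^t)\le-\tfrac34hA^2+2hA\sqrt\nu+Lh^2\big(\tfrac54A+2\sqrt\nu\big)^2+h\nu\le h\big(-\tfrac7{16}A^2+3A\sqrt\nu+\tfrac95\nu\big).$$
Finally, $3A\sqrt\nu\le\frac3{16}A^2+12\nu$. ∎

We record two consequences, allowing $\eta$, $h$ and $\nu$ to depend on the round. Telescoping and using A.5 at the purges gives

$$\frac14\sum_{i\le t}h_iA_i^2\le\Delta+14\sum_{i\le t}h_i\nu_i+G\sum_{i<t}\mathbb E\|p^i\|. \tag{5}$$

Since the masks are nested, $z^t=m^t\odot\big(w^1+\sum_{i\le t}(z^i-w^i)\big)$. Therefore, without using A.5,

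$$\operatorname{rms}(z^t)\le R+\sum_{i\le t}h_i\big(\tfrac54A_i+2\sqrt{\nu_i}\big)+\Big(\sum_{i\le t}\frac{h_i\eta_i\sigma^2}N\Big)^{1/2}. \tag{6}$$

**Proof of part (a).** Put
$$Y_j=\frac1{G^2T}\sum_{t\le t_j}A_t^2\le1,\qquad X_j=\frac1{GT}\sum_{t\le t_j}A_t\le\sqrt{Y_j}.$$
By (6), $\operatorname{rms}(z^{t_i})\le GhT(\frac54X_i+4\sqrt\alpha)$. Combining this with (2) and (5) gives

$$Y_j\le56\alpha+\sum_{i<j}\sqrt{\delta_i}\,(5X_i+16\sqrt\alpha). \tag{7}$$

For an arbitrary purging rule, (7) holds with $\delta_i$ replaced by $1$, because $\|p^t\|\le\|z^t\|$.

Let $\alpha_j=\alpha^{2^{1-j}}$. We prove $Y_j\le256\alpha_j$ by induction. This is trivial if $\alpha_j>1/2$. Otherwise $\alpha_i\le2^{i-j}\alpha_j$ for $i\le j$, since $\alpha_i=\alpha_{i+1}^2$. Then
$$Y_j\le56\alpha_j+96\sum_{i<j}\alpha_{i+1}\le248\alpha_j .$$
Taking $j=K$ proves the claim. ∎

Part (b) needs the fact that $\Psi_K$ is insensitive to polynomial factors in $K$.

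**Lemma 2.** *For $M\ge1$ and $b\ge0$, we have $\Psi_K(MK^b\beta)\le C(M,b,n)\,\Psi_K(\beta)$.*

*Proof.* We may assume $\beta\le1/2$. The first factor in (4) grows by at most $(MK^b)^{2^{1-K}}$, which is bounded. If $u\ge K/2$, or if $K$ is at most a constant $K_0(M,b)$, then $u$ grows by a bounded factor, since it never exceeds $K$. Otherwise $\log_2(1/\beta)\ge2^{K/2}\ge2\log_2(MK^b)$, and $u$ increases by at most one. ∎

Set $\mu_j=(K+1-j)^{n-1}/K^n$. This sequence is nonincreasing and lies in $[K^{-n},1/K]$. Schedule (1) satisfies $s\mu_j\le s_j-s_{j-1}\le ns\mu_j$. Since $ds\mu_j\ge2$,

$$\tfrac12ds\mu_j\le\lfloor ds_j\rfloor-\lfloor ds_{j-1}\rfloor\le\tfrac32nds\mu_j. \tag{8}$$

In particular, $\delta_j\le C\mu_j$. In the rest of this appendix and in the proof of Theorem 2, constants depend only on $n$ and $s$.

For $\beta\le1/2$, write $\beta_j=\beta^{2^{1-j}}$ and $J=K+1-u$, with $u$ as in (4). Then $J$ is the largest $j\le K$ with $\beta_j\le1/2$, and $\mu_J=u^{n-1}/K^n$.

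**Proof of part (b).** Let $\beta=K^{n+2}\alpha$. By Lemma 2 it suffices to show $Y_K\le C\Psi_K(\beta)$. This is trivial if $\beta>1/2$, so assume $\beta\le1/2$.

Let $x_j\ge0$ be such that $x_j^2$ is the average of $A_t^2/G^2$ over stage $j$. Put
$$W_j=\sum_{i\le j}x_i^2=KY_j,\qquad Z_j=K\sqrt\alpha+\sum_{i\le j}x_i.$$
Cauchy–Schwarz within each stage gives $KX_j\le\sum_{i\le j}x_i$. So (7) implies

$$W_j\le56K\alpha+C\sum_{i<j}\sqrt{\mu_i}\,Z_i. \tag{9}$$

For $i\le j\le J$ we have
$$\mu_i\le(j-i+1)^{n-1}\mu_j,\qquad\beta_i\le2^{i-j}\beta_j,\qquad K^2\alpha\le\mu_j\beta_j.$$
We claim that $W_j\le M\mu_j\beta_j$ for $j\le J$, with a large constant $M$. If the claim holds up to index $i$, then
$$Z_i\le\sqrt{\mu_i\beta_i}+\sqrt M\sum_{l\le i}\sqrt{\mu_l\beta_l}\le C\sqrt{M\mu_i\beta_i}.$$
Substituting into (9) gives
$$W_j\le56\mu_j\beta_j+C\sqrt M\sum_{i<j}\mu_i\beta_{i+1}\le(56+C'\sqrt M)\mu_j\beta_j.$$
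Since $C'$ does not depend on $M$, the induction closes for large $M$.

If $J=K$, the claim says $Y_K\le M\beta_KK^{-n-1}=M\Psi_K(\beta)$.

If $J<K$, then $\beta_K>1/2$. For $i\ge J$ we have $\mu_i\le\mu_J$ and $Z_i\le C\sqrt{\mu_J}+\sqrt{uW_K}$. The terms of (9) with $i<J$ contribute $O(\mu_J)$. Hence
$$W_K\le C\big(u\mu_J+\sqrt{u^3\mu_JW_K}\big),$$
which gives $W_K\le Cu^3\mu_J=Cu^{n+2}/K^n$. Also $W_K\le W_J+u\le Cu$, because $x_j\le1$. Dividing the smaller of these two bounds by $K$ finishes the proof. ∎

## Appendix B: Proof of Theorem 2

We make the iterates of each stage move outward along a ray, and each purge moves them to the next ray. On each ray we place a downhill ramp that is as high as the distance between the rays allows.

**Normalization.** Replace $G$ by $\min\{G,\sqrt{L\Delta}\}$, which can only increase $\underline\alpha$. Then rescale $w$ by $L/G$ and $f$ by $L/G^2$. We may thus assume $L=G=1$ and $\Delta\ge1$. With $H=hT$,
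$$\underline\alpha=\Delta/H+\eta\sigma^2/N\ge1/H.$$
All clients have the same objective $f\ge0$, and $w^1=0$. Gradients are exact unless stated otherwise.

**Rays.** Choose a unit vector $v$ with strictly increasing positive entries, the largest at most twice the smallest. Its squared entries lie in $[1/(4d),4/d]$. Let $v_j$ be $v$ with its first $\lfloor ds_{j-1}\rfloor$ entries set to zero, so that $v_1=v$. We call $y$ the *amplitude* of the model $yv_j$. The amplitude has *speed* $g$ if a local step increases it by $\eta g$.

If all client models are nonnegative multiples of $v_j$, then purge $j$ maps the merged model $yv_j$ to $yv_{j+1}$, in both variants. Put $q_j=1-\|v_j\|^2$. By (8),
$$\|v_j\|\ge\gamma:=\tfrac12\sqrt{1-s},\qquad s\mu_j/8\le q_{j+1}-q_j\le6n/K.$$

For $w\ne0$, let $Q_j(w)$ be the squared sine of the angle between $w$ and $v_j$. Then $Q_1(v_j)=q_j$, and for $i<j$,
$$Q_i(v_j)=1-\|v_j\|^2/\|v_i\|^2\ge s\mu_i/8.$$
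The sine of the angle is a metric on lines. So, with $\theta_j=\sqrt{s\mu_j}/9$, the cones $\{Q_j\le\theta_j^2\}$ are pairwise disjoint.

**Building blocks.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Fix a smooth $\zeta:\mathbb R\to[0,3]$ with $-1\le\zeta'\le0$, such that $\zeta'=-1$ on $[0,1]$ and $\zeta'=0$ outside $[-1,2]$.

A *window of width* $\theta\le1$ is a function $\omega=\chi(Q_j/\theta^2)$ or $\omega=\chi((Q_1-3\theta)/\theta)$. Windows are constant along rays. A *ramp* and a *starter* are, respectively, functions of the form
$$g\ell\;\zeta\Big(\frac{\|w\|-r}\ell\Big)\Big(1-\chi\Big(\frac{\|w\|}r\Big)\Big)\omega(w),\qquad \psi(\langle w,v\rangle)\,\chi\Big(\frac{\operatorname{dist}(w,\mathbb Rv)^2}{\rho^2}\Big).$$
A ramp vanishes near the origin and is nonincreasing along rays for $\|w\|\ge r$. Its radial derivative is $-g$ wherever $\omega=1$ and $r\le\|w\|\le r+\ell$.

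**Lemma 3.** *There is an absolute constant $c_0>0$ such that the gradient and Hessian have norm at most $1/2$ everywhere for:*

- *every ramp with $g\le c_0$, $g\ell\le c_0\theta r$ and $\min\{\ell,\theta r\}\ge1$;*
- *every starter with $\rho\ge1$, $0\le\psi\le c_0\rho$, $|\psi'|\le c_0$ and $|\psi''|\le1/4$.*

*Proof.* We have $\|\nabla Q_j\|\le2\sqrt{Q_j}/\|w\|$ and $\|\nabla^2Q_j\|\le C/\|w\|^2$, with $C$ absolute. So the $i$th derivative of a window has norm at most $C(\theta\|w\|)^{-i}$ for $i=1,2$.

Let $\ell'=\min\{\ell,\theta r\}$. On $\|w\|\ge r/2$, each of the three factors of a ramp is bounded and has $i$th derivative $O(\ell'^{-i})$. By the product rule, both derivatives of the ramp are $O(g\ell/\ell')=O(c_0)$.

The cutoff in a starter has $i$th derivative $O(\rho^{-i})$. So its gradient is $O(c_0)$ and its Hessian has norm at most $1/4+O(c_0)$. ∎

Consequently, a starter plus ramps with disjoint supports is $1$-smooth and $1$-Lipschitz. Below, we first choose a small constant $c$ and then a large constant $H_0$.

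**Case 0: $H\le H_0$.** Take $f(w)=g\zeta(\langle w,v\rangle)$, where $g\le1/H_0$ is a sufficiently small constant. The amplitude stays in $[0,1]$, and the masked gradient is $-gv_j$ throughout stage $j$. Hence $\mathcal E_T\ge\gamma^2g^2$, which suffices because $\Psi_K\le1$.

**Case 1: $H>H_0$ and $K\le(\log_2H)^2$.** Let $\beta=\min\{\underline\alpha,1/2\}$, with $\beta_j$, $u$ and $J$ as in Appendix A. Put $\kappa=\sqrt{\mu_J}$ and $J'=J+\lfloor u/2\rfloor\le K$. Define the nondecreasing sequence
$$x_j=\kappa\sqrt{\beta_j}\quad(j\le J),\qquad x_{J+i}=\min\{1,i\kappa\}\quad(1\le i\le\lfloor u/2\rfloor).$$
We claim that

$$x_j^2\le C\sqrt{\mu_j}\sum_{l<j}x_l\quad(2\le j\le J'),\qquad\frac1K\sum_{j\le J'}x_j^2\ge\frac{\Psi_K(\beta)}C. \tag{10}$$

For $j\le J$, the first inequality follows from $x_j^2=\kappa x_{j-1}$. For $j=J+i$, let $i'=\min\{i,\lceil1/\kappa\rceil\}$. Then $x_j\le i'\kappa$, and $x_J\ge\kappa/2$ because $J<K$. Thus
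$$\sum_{l<j}x_l\ge\tfrac\kappa2\big(1+i'(i'-1)\big)\ge\kappa i'^2/4.$$
The first inequality follows because $\mu_j\ge2^{1-n}\kappa^2$.

For the second inequality, if $u=1$ then $x_K^2/K=\Psi_K(\beta)$. If $u\ge2$, the terms with $j>J$ sum to $\Omega(u\min\{1,u^2\kappa^2\})$, and $u^2\kappa^2=u^{n+1}/K^n$.

*The objective.* Put
$$\tau=H/K,\qquad g_j=cx_j,\qquad y_j=\tau(g_1/2+g_2+\dots+g_{j-1})\quad(j\ge2).$$
Let $f$ be the sum of a starter with $\rho=\gamma\theta_1g_1\tau/2$ and, for each $2\le j\le J'$, the ramp with
$$\omega=\chi(Q_j/\theta_j^2),\qquad(g,\ell,r)=\|v_j\|\cdot(g_j,\,2\tau g_j,\,y_j).$$
By (10), $g\ell\le c_0\theta_jr$ when $c$ is small. Each of $\ell$, $\theta_jr$ and $\rho$ is $\Omega(c\sqrt H K^{-n-1})$, so each is at least $1$ when $H_0$ is large.

*The first stage.* The profile $\psi$ depends on which term of $\underline\alpha$ is larger.

If $\Delta/H\ge\underline\alpha/2$, take $\psi(y)=g_1^2\tau\,\zeta(y/(g_1\tau))$. Then $f(0)\le3g_1^2\tau\le6c^2\Delta\le\Delta$. The gradient is $-g_1v$ throughout stage 1, which ends at amplitude $g_1\tau$.

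Otherwise $\eta\sigma^2/N\ge\underline\alpha/2$. Take $\psi(y)=4g_1^2\big(1-\sin\frac y{4g_1}\big)$, which has period $\Pi=8\pi g_1$ and gives $f(0)\le1\le\Delta$. At the points $yv$ with $y\in\Pi\mathbb Z$, the gradient is $-g_1v$. At these points, let the oracle return $-g_1v/P$ with probability $P=\eta/(8\pi N)$, and $0$ otherwise. This oracle is unbiased, and its variance is at most $g_1^2/P\le16\pi c^2\sigma^2\le\sigma^2$.

A nonzero oracle response increases that client's amplitude by $N\Pi$, and hence the average by $\Pi$. So all models of stage 1 stay on the lattice. The final amplitude is $\Pi$ times a binomial variable with mean $\tau/(8\pi)$. Since $\tau$ is large, Chebyshev's inequality places it in $[g_1\tau/2,3g_1\tau/2]$ with probability at least $1/2$.

Both profiles satisfy $|\psi'|\le g_1$, $|\psi''|\le1/4$ and $0\le\psi\le3g_1^2\tau$. Since $g_1\le c\sqrt{\mu_1}$, we have $3g_1^2\tau\le c_0\rho$ for small $c$. Hence Lemma 3 applies.

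*The later stages.* Suppose stage 1 ends with amplitude in $[g_1\tau/2,3g_1\tau/2]$. For $j\ge2$ and $y\ge g_1\tau/2$, we have $\operatorname{dist}(yv_j,\mathbb Rv)\ge3\rho$, so only ramp $j$ is nonzero near $yv_j$. Therefore
$$\nabla f(yv_j)=-g_jv_j\qquad\text{for }y\in[y_j,\;y_j+2\tau g_j],\quad 2\le j\le J'.$$
By induction, using $g_1\le g_j$, stage $j\le J'$ starts with amplitude in $[y_j,y_j+g_1\tau]$ and has speed $g_j$ throughout. Thus $\mathcal E_T\ge\frac{\gamma^2}{2K}\sum_{j\le J'}g_j^2$, and (10) completes this case.

**Case 2: $H>H_0$ and $K>(\log_2H)^2$.** We show that $\mathcal E_T=\Omega(1)$. Consecutive rays may now be very close, so we group them into bands.

Since $\sum_{j<K}\mu_j\ge1/(2n)$, we have $q_K\ge q_*:=s/(16n)$. Let $M=\lceil\log_2\log_2H\rceil$, and for $0\le i\le M$ put
$$\vartheta_i=\frac{2^{i-M}q_*}4,\qquad\tau_i=\frac{H\vartheta_i}{12n},\qquad y_i=c\,\vartheta_i^2H^{1-2^{-i-1}},\qquad g_i=\frac{y_i}{\tau_i}.$$
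Band $i$ is the set $\{2\vartheta_i<Q_1<4\vartheta_i\}$, and its *core* is $\{|Q_1-3\vartheta_i|\le\vartheta_i/2\}$. The bands are disjoint, and the rays pass through them in order.

The increments of $q_j$ are at most $6n/K$, and $K\vartheta_0\ge q_*(\log_2H)/8$ is large. So core $i$ contains at least $K\vartheta_i/(12n)$ of the vectors $v_j$. The learning rates of a client's local steps in those stages sum to at least $\tau_i$.

Let $f$ be the sum of $g_0y_0\,\zeta(\langle w,v\rangle/y_0)$ and, for $1\le i\le M$, the ramps with
$$\omega=\chi\big((Q_1-3\vartheta_i)/\vartheta_i\big),\qquad(g,\ell,r)=(g_i,\,y_i,\,\gamma y_{i-1}).$$
We have $g_i\le12nc$ and $g_iy_i=48nc\,\vartheta_iy_{i-1}$. All $y_i$ and $\vartheta_iy_{i-1}$ are $\Omega(c\sqrt H/\log^3H)$. So Lemma 3 applies to the ramps. The first summand has gradient and Hessian of norm at most $1/2$, and $f(0)\le3g_0y_0\le36nc^2\le1$.

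The function $f$ depends only on $\langle w,v\rangle$ and $\|w\|$. Its gradient at $yv_j$ therefore lies in the span of $v$ and $v_j$, and the masked gradient is a multiple of $v_j$. Hence the iterates stay on the rays and follow the radial derivative.

The first summand never decreases the amplitude, and it gives speed $g_0$ while $y\le y_0$. So the amplitude is at least $y_0$ before band 1 is reached. Suppose it is at least $y_{i-1}$ on entering band $i$. Then $\|w\|\ge\gamma y_{i-1}$, so the amplitude does not decrease in that band. In the core, its speed is at least $g_i$ while $y\le y_i$. It therefore reaches $g_i\tau_i=y_i$.

By induction, some merged model has amplitude at least $y_M\ge cq_*^2H/32$. This instance has exact gradients and identical clients, so (6) applies with $\sigma=\epsilon=R=0$. It gives $\gamma y_M\le\frac54H\sqrt{\mathcal E_T}$, and hence $\mathcal E_T=\Omega(1)$. ∎

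**Proof of Corollary 1.** With the other parameters fixed, $\min\{\alpha,1\}$ and $\min\{\underline\alpha,1\}$ are both of order $\min\{\eta+1/(\eta T),1\}$. The stated rates follow from Theorems 1 and 2 and Lemma 2.

Let $\lambda=\log_2\log_2T$. If $K/\lambda$ stays above $1+c$ along a subsequence, then $u=\Omega(K)$ and $\Psi_K(T^{-1/2})=\Omega(1)$. Theorem 2 then rules out convergence for both variants.

Conversely, the proof of Theorem 1(a) gives, for either variant and every $j\le K$,
$$\mathcal E_T/G^2\le256\,\alpha^{2^{1-j}}+(K-j)/K.$$
Take $\eta=T^{-1/2}/(5LS)$ and $j=\min\{K,\lfloor\lambda-\sqrt\lambda\rfloor\}$. Both terms tend to zero when $\limsup K/\lambda\le1$. ∎

## Appendix C: Proof of Theorem 3

Constants here may depend on all fixed parameters, including $K$. Let $\tau_j$ be the sum of the $h_t$ over stage $j$.

**Upper bound.** The stated learning rates give $\tau_j=\Theta(x^{-j-1})$, and $\nu_t=O(x^2)$ in every round. We show by induction that the average of $A_t^2$ over each stage is $O(x^2)$.

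Suppose this holds before stage $j$. By (6), $\mathbb E\|p^{t_i}\|\le\operatorname{rms}(z^{t_i})=O(x^{-i})$ for $i<j$. By (5), the average over stage $j$ is
$$O\big((1+\tau_jx^2+x^{1-j})/\tau_j\big)=O(x^2).$$

**Lower bound.** Normalize as in Appendix B. There are two cases.

*Large steps: $\sum_th_t\ge Tx^2$.* Let $f$ be the Huber function of the last coordinate $y$, equal to $y^2/2$ on $[-1,1]$ and $|y|-1/2$ elsewhere. Add independent symmetric noise $\pm\sigma'$ to that coordinate of the gradient, where $\sigma'=\min\{\sigma,1\}$. Then $|y|\le1$ always, the other coordinates stay zero, and the last coordinate is never purged.

With $c_1=\sigma'^2/(NS^2)$, the quantity $U_t=A_t^2+1/T$ satisfies
$$U_{t+1}\ge(1-2h_t)U_t+c_1h_t^2.$$
If $c_1h_t\ge3U_t$, then $\ln(U_{t+1}/U_t)\ge\ln(1+h_t)\ge h_t/2$. Otherwise $\ln(U_{t+1}/U_t)\ge-3h_t\ge h_t/2-11U_t/c_1$. Summing over $t$ gives
$$\tfrac12Tx^2\le\ln(2T)+11(T\mathcal E_T+1)/c_1.$$
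Since $Tx^2\ge\sqrt T$, we conclude that $\mathcal E_T=\Omega(x^2)$.

*Small steps: $\sum_th_t<Tx^2=x^{-K-1}$.* Let $j^*$ be the first $j$ with $\tau_j<x^{-j-1}$. It exists because $j=K$ qualifies. Put $\ell_j=cx^{-j}$ for a small constant $c$.

Use exact gradients and the starter with $\psi(y)=c^2\zeta(y/\ell_1)$ and $\rho=\gamma\theta_1\ell_1$. For $j=2,\dots,j^*$ in turn, let $y_j$ be the amplitude at the start of stage $j$, and add the ramp with
$$\omega=\chi(Q_j/\theta_j^2),\qquad(g,\ell,r)=\|v_j\|\cdot(cx,\,\ell_j,\,y_j).$$
Adding this ramp does not affect earlier stages, because the cones are disjoint. As in Appendix B, the starter has no effect after stage 1.

In stage $j\le j^*$, the amplitude never decreases, and it has speed $cx$ until it has gained $\ell_j$. For $j<j^*$ we have $cx\tau_j\ge\ell_j$, so $y_{j+1}\ge\ell_j$. Each ramp therefore satisfies $g\ell\le c\ell_{j-1}\|v_j\|\le cr$, and Lemma 3 applies for small $c$ and large $T$.

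In stage $j^*$ we have $cx\tau_{j^*}<\ell_{j^*}$, so the masked gradient has norm at least $\gamma cx$ throughout. Hence $\mathcal E_T\ge\gamma^2c^2x^2/K$. ∎

## Appendix D: Proof of Theorem 4

All constants here are absolute. The key fact is that the vectors $p^t$ have disjoint supports, since each weight is purged only once.

**Lemma 4.** *Under A.1–A.4, with nested masks and $Lh\le c$,*
$$h\sum_{t\le T}A_t^2\le C\Big(\Delta+hT\nu+L\sum_{t<T}\mathbb E\|p^t\|^2\Big).$$

*Proof.* The last purge does not affect the left side, so take $p^T=0$. Split the rounds into blocks of $b=\lfloor c/(Lh)\rfloor$ rounds, with the last block possibly shorter. Then $c/2\le Lhb\le c$. For a block $I=\{t',\dots,t''-1\}$, define
$$E_I=h\sum_{t\in I}A_t^2,\qquad D_I=h|I|\nu+L\sum_{t\in I}\mathbb E\|p^t\|^2,\qquad V_I=L\max_{t'\le t\le t''}\mathbb E\|w^t-w^{t'}\|^2.$$

We have $w^{t+1}-w^t=-h(a_t+b_t)-\xi_t-p^t$, and Lemma 1 gives $\mathbb E\|a_t+b_t\|^2\le4A_t^2+8\nu$. The $\xi_t$ are martingale differences and the $p^t$ are orthogonal. Hence

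$$V_I\le12cE_I+CD_I. \tag{11}$$

For $t\in I$, Lemma 1 and smoothness give
$$-\mathbb E\langle\nabla f(w^{t'}),a_t+b_t\rangle\le-\tfrac34A_t^2+2A_t\sqrt\nu+\sqrt{LV_I}\big(\tfrac54A_t+2\sqrt\nu\big)\le-\tfrac12A_t^2+C(\nu+LV_I).$$
The vectors $p^t$ with $t\in I$ are supported on $m^{t'}$, so
$$-\mathbb E\Big\langle\nabla f(w^{t'}),\sum_{t\in I}p^t\Big\rangle\le A_{t'}\sqrt{D_I/L}.$$
Applying smoothness once across the whole block yields
$$\mathbb E\big[f(w^{t''})-f(w^{t'})\big]\le-\tfrac12E_I+C(V_I+D_I)+A_{t'}\sqrt{D_I/L}.$$
The constants so far do not depend on $c\le1/5$. By (11), we can fix $c$ so small that

$$\mathbb E\big[f(w^{t''})-f(w^{t'})\big]\le-\tfrac14E_I+CD_I+A_{t'}\sqrt{D_I/L}. \tag{12}$$

We charge $A_{t'}$ to the preceding block $I^-$, which has full length. For $t\in I^-$ we have $m^{t'}\le m^t$, and so $A_{t'}\le A_t+2\sqrt{LV_{I^-}}$. Squaring, averaging over $I^-$ and using (11) gives
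$$A_{t'}^2/L\le C'(E_{I^-}+D_{I^-})$$
for some $C'\ge1$. For the first block, smoothness gives $A_1^2/L\le2\Delta$.

The last term of (12) is at most $A_{t'}^2/(8C'L)+2C'D_I$. Summing (12) over the blocks therefore gives $\frac18\sum_IE_I\le C(\Delta+\sum_ID_I)$. ∎

**Proof of part (a).** We have $\sum_j\delta_j\le-\sum_j\ln(1-\delta_j)\le\Lambda$. By (2), $\sum_t\mathbb E\|p^t\|^2\le B^2\Lambda$, and Lemma 4 gives the result. ∎

**Proof of part (b).** The rewind times are deterministic and divide training into epochs. Each epoch starts at a point $m\odot w^1$ of norm at most $R$. By smoothness,
$$f(m\odot w^1)-\inf f\le\Delta+\sqrt{2L\Delta}\,R+LR^2/2\le2\Delta+LR^2.$$

Consider an epoch of $l$ rounds, and let $E$ be the sum of $hA_t^2$ over it. This sum is finite by A.1 and A.2. No purge before the epoch's final round triggered a rewind. If there are such purges, let the last one occur after $l'$ rounds, and let $\lambda'$ be the sum of their $\delta_j$. Then $\lambda'(1+Lhl')\le c_*$.

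By (6), the first $l'$ merged models of the epoch satisfy
$$\mathbb E\|z^t\|^2\le C\big(R^2+hl'E+(hl')^2\nu+hl'\nu/L\big).$$
By (2), these purges therefore have
$$L\sum\mathbb E\|p^t\|^2\le Cc_*(LR^2+E+hl\nu).$$
Apply Lemma 4 to the epoch, and choose $c_*$ small enough to absorb the term in $E$. This gives

$$E\le C(\Delta+LR^2+hl\nu). \tag{13}$$

It remains to count the epochs. There are at most $K$, since each is a union of stages. Also, every rewind has $\lambda>c_*/2$ or $\sqrt{\lambda Lhl}>\sqrt{c_*/2}$. Over all epochs, the values of $\lambda$ sum to at most $\Lambda$ and the values of $l$ sum to $T$. By Cauchy–Schwarz, the number of rewinds is at most
$$2\Lambda/c_*+\sqrt{2\Lambda LhT/c_*}.$$
Summing (13) over the epochs and dividing by $hT$ completes the proof. ∎
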